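\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}

\title{Frictionless Hamiltonian Descent Averages Gradient Steps:\\ A Short Proof of Acceleration for Strongly Convex Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Wang's theorem that Frictionless Hamiltonian Descent with Chebyshev integration times converges at an accelerated rate on strongly convex quadratics. The proof gives the same constant and covers every ordering of the times. It rests on a one-line identity: a particle released from rest ends at a weighted average of gradient steps taken from the points of its own trajectory. This identity and conservation of energy replace both the explicit solution of the flow and the cosine inequality behind the earlier proof. We also bound the total integration time from both sides with explicit constants, and we use the identity to sharpen a contraction estimate of Chen and Vempala for non-quadratic functions.
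\end{abstract}

\section{Introduction}

A particle released from rest in a potential never climbs above its starting height. This suggests a way to minimize a function $f:\reals^d\to\reals$: let the particle move for a while, stop it, and release it again. Assume throughout that $\nabla f$ is Lipschitz. The motion is the \emph{Hamiltonian Flow}
\begin{equation}\label{flow}
\ddot x(t)=-\nabla f(x(t)).
\end{equation}
The energy $f(x)+\frac12\|\dot x\|_2^2$ has time derivative $\langle \nabla f(x)+\ddot x,\dot x\rangle=0$, so
\begin{equation}\label{energy}
\dot x(0)=0\quad\Longrightarrow\quad f(x(t))\le f(x(0))\quad\text{for all }t\ge0.
\end{equation}
The resulting method, Algorithm~\ref{alg}, is the \emph{Frictionless Hamiltonian Descent} of \citet{Wang24}.

\begin{algorithm}[h]
\caption{\textsc{Frictionless Hamiltonian Descent (Frictionless-HD)}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in\reals^d$ and integration times $\eta_1,\dots,\eta_K>0$.
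\FOR{$k=1$ to $K$}
\STATE Run \eqref{flow} from $x(0)=x_k$, $\dot x(0)=0$, and set $x_{k+1}=x(\eta_k)$.
\ENDFOR
\STATE \textbf{Output:} $x_{K+1}$.
\end{algorithmic}
\end{algorithm}

The main theorem of \citet[Theorem~1]{Wang24} concerns strongly convex quadratics and the times $\eta_k=\pi/(2\sqrt{r_k})$, where the $r_k$ are the roots of a shifted Chebyshev polynomial. Its error bound is exactly the classical bound for gradient descent with step sizes $1/r_k$ \citep{Young53}. The following lemma explains the coincidence.

\begin{lemma}[Averaging identity]\label{lem:avg}
Let $r>0$, $\omega:=\sqrt r$ and $\eta:=\pi/(2\omega)$. Then $\omega\cos(\omega t)$ is a probability density on $[0,\eta]$, and every solution of \eqref{flow} satisfies
\begin{equation}\label{avg}
x(\eta)-\frac{\dot x(0)}{\omega}=\int_0^\eta\Big(x(t)-\frac1r\nabla f(x(t))\Big)\,\omega\cos(\omega t)\,dt .
\end{equation}
\end{lemma}

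\begin{proof}
The weight is nonnegative on $[0,\eta]$ and has integral $\sin(\pi/2)=1$. For \eqref{avg}, integrate
\[
\frac{d}{dt}\Big(x\sin(\omega t)+\frac{\dot x}{\omega}\cos(\omega t)\Big)=\Big(x+\frac{\ddot x}{r}\Big)\,\omega\cos(\omega t)
\]
over $[0,\eta]$ and use \eqref{flow}.
\end{proof}

When $\dot x(0)=0$, the lemma says that \emph{a Frictionless-HD step of duration $\pi/(2\sqrt r)$ is an average of gradient steps of size $1/r$}. By \eqref{energy}, each of these gradient steps starts from a point at least as good as $x(0)$.

Our contributions are as follows.
\begin{itemize}
\item We prove Wang's theorem in full from \eqref{energy} and \eqref{avg} (Theorem~\ref{thm:main}). The only other ingredients are the spectral theorem and the definition of the Chebyshev polynomials.
\item We give a direct proof of Wang's companion result comparing total integration times with Heavy Ball flow, in a non-asymptotic form that displays the logarithmic factors (Theorem~\ref{thm:time}).
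\item We show that \eqref{avg} also yields a short contraction proof for general smooth strongly convex functions (Theorem~\ref{thm:general}).
\end{itemize}

\noindent\textbf{More related works.}
The closest earlier argument is that of \citet{WW23}, who introduced Chebyshev integration times for Hamiltonian Monte Carlo. The plan of comparing the dynamics with the Chebyshev polynomial, one eigenvalue and one root at a time, is theirs, and we keep it. They solve the flow explicitly and obtain a product of cosines. They then bound this product (their Lemma~4) by analyzing the extrema of
\begin{equation}\label{psi}
\psi(z):=\frac{\cos(\frac\pi2\sqrt z)}{1-z},\qquad z\ge 0,
\end{equation}
to show that $|\psi|\le1$. \citet{Wang24} solves the flow with a matrix exponential, diagonalizes the resulting product of matrix cosines, and quotes that lemma. We know of no other proof in the literature. Our argument needs neither the solution of the flow nor an estimate for $\psi$.

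Lemma~\ref{lem:avg} is itself a case of a classical tool. It is the variation-of-constants formula for $\ddot x+rx=rx-\nabla f(x)$, familiar from trigonometric integrators \citep[Chapter~XIII]{HLW06}, evaluated after a quarter period. What we add is its reading as an average of gradient steps and its combination with \eqref{energy}.

Hamiltonian flows with velocity resets were used for optimization earlier by \citet{TPL19}. \citet{FW25} show that short integration times match gradient descent up to constants, and that random times give acceleration in expectation on convex functions. \citet{WSFMWW26} obtain deterministic acceleration by restarting from a weighted time average of the trajectory. There the average is part of a modified algorithm, whereas here it describes the endpoint of the original one. These results concern other schedules or updates and do not give the bound of Theorem~\ref{thm:main}.

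\section{Averaging analysis of Frictionless Hamiltonian Descent on strongly convex quadratics}

In this section the objective is
\begin{equation}\label{quad}
f(x)=\tfrac12x^\top Ax-b^\top x,\qquad A=A^\top\succ0,
\end{equation}
with minimizer $x_*=A^{-1}b$ and gradient $\nabla f(x)=A(x-x_*)$. We first show that, in every eigendirection, a step of Frictionless-HD does at least as well as the corresponding gradient step, however long that step is.

\begin{lemma}\label{lem:step}
Let $u$ be an eigenvector of $A$ with eigenvalue $\lambda$. If $\eta_k=\pi/(2\sqrt r)$ for some $r>0$, then
\[
|\langle u,x_{k+1}-x_*\rangle|\le\Big|1-\frac\lambda r\Big|\,|\langle u,x_k-x_*\rangle| .
\]
\end{lemma}

\begin{proof}
During step $k$, the coordinate $y(t):=\langle u,x(t)-x_*\rangle$ satisfies $\ddot y=-\lambda y$ and $\dot y(0)=0$. This is the flow \eqref{flow} for the potential $\lambda y^2/2$. By \eqref{avg}, $y(\eta_k)$ is an average of the numbers $(1-\lambda/r)\,y(t)$, and by \eqref{energy}, $|y(t)|\le|y(0)|$.
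\end{proof}

Let $m$ and $L$ be the smallest and largest eigenvalues of $A$. If $L=m$, Lemma~\ref{lem:step} with $r=m$ shows that one step reaches $x_*$. So assume $L>m$, and put
\[
\kappa:=\frac Lm,\qquad q:=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad h(\lambda):=\frac{L+m-2\lambda}{L-m}.
\]
The Chebyshev polynomial $\Phi_K$ is the polynomial of degree $K$ defined by
\begin{equation}\label{cheb}
\Phi_K\Big(\frac{z+z^{-1}}2\Big)=\frac{z^K+z^{-K}}2\quad(z\in\mathbb{C}\setminus\{0\}),\qquad\text{so that}\qquad\Phi_K(\cos\theta)=\cos(K\theta).
\end{equation}
As in \citet{Wang24}, set
\[
\bar\Phi_K(\lambda):=\frac{\Phi_K(h(\lambda))}{\Phi_K(h(0))},\qquad
r_k:=\frac{L+m}2-\frac{L-m}2\cos\frac{(k-\frac12)\pi}K\in(m,L),\quad k=1,\dots,K .
\]

\begin{theorem}[Theorem~1 of \citealp{Wang24}]\label{thm:main}
Let $K\ge1$ and let $\sigma$ be any permutation of $\{1,\dots,K\}$. On the objective \eqref{quad}, Algorithm~\ref{alg} with $\eta_k=\pi/(2\sqrt{r_{\sigma(k)}})$ satisfies
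\[
\|x_{K+1}-x_*\|_2\le\max_{\lambda\in[m,L]}|\bar\Phi_K(\lambda)|\;\|x_1-x_*\|_2=\frac{2}{q^K+q^{-K}}\,\|x_1-x_*\|_2 .
\]
\end{theorem}

\begin{proof}
Since $h(r_k)=\cos\big((k-\frac12)\pi/K\big)$, the $K$ distinct numbers $r_k$ are the roots of $\bar\Phi_K$ by \eqref{cheb}. As $\bar\Phi_K(0)=1$, it follows that $\bar\Phi_K(\lambda)=\prod_{k=1}^K(1-\lambda/r_{\sigma(k)})$. Applying Lemma~\ref{lem:step} at each step gives
\[
|\langle u,x_{K+1}-x_*\rangle|\le|\bar\Phi_K(\lambda)|\,|\langle u,x_1-x_*\rangle|\qquad\text{whenever }Au=\lambda u .
\]
Squaring and summing over an orthonormal eigenbasis proves the inequality. For the equality, note that $h$ maps $[m,L]$ onto $[-1,1]$ and that $h(0)=(q+q^{-1})/2$. By \eqref{cheb}, $\max_{[-1,1]}|\Phi_K|=1$ and $\Phi_K(h(0))=(q^K+q^{-K})/2$.
\end{proof}

This completes the proof of the main theorem. To see what became of the function \eqref{psi}, apply \eqref{avg} with $r=1$ to the solution $\cos(\sqrt z\,t)$ of $\ddot y=-zy$. The result is
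\[
\psi(z)=\int_0^{\pi/2}\cos(\sqrt z\,t)\cos t\,dt ,
\]
the well-known Fourier transform of one arch of the cosine. So $\psi$ is an average of cosines, and the bound $|\psi|\le1$ of \citet{WW23} follows for all $z\ge0$ at once. That bound can also be derived from Euler's infinite product for the cosine, treating large $z$ separately. Lemma~\ref{lem:avg} needs only the product rule and has no cases.

We turn to the total integration time $T:=\sum_k\eta_k$. \citet[Theorem~2]{Wang24} compares Frictionless-HD with the method obtained by running the Heavy Ball flow
\begin{equation}\label{hb}
\ddot x+2\sqrt m\,\dot x+\nabla f(x)=0
\end{equation}
in place of \eqref{flow} in Algorithm~\ref{alg}. That comparison quotes large-$K$ estimates of the mean integration time from \citet{WW23} and \citet{Jiang23}, and it suppresses logarithmic factors. In the version below, part (i) is Wang's argument, and part (ii) replaces the quoted estimates with a comparison between a sum and an integral.

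\begin{theorem}\label{thm:time}
Let $0<\epsilon\le\frac12$, and consider the goal $\|x_{K+1}-x_*\|_2\le\epsilon\|x_1-x_*\|_2$ for the objective \eqref{quad}.
\begin{enumerate}
\item[(i)] For some $x_1$, every schedule with which Heavy Ball flow meets the goal has $T\ge\frac1{\sqrt m}\log\frac1\epsilon$.
\item[(ii)] For every $x_1$, Frictionless-HD meets the goal with the schedule of Theorem~\ref{thm:main} and $K=\lceil\frac{\sqrt\kappa}2\log\frac2\epsilon\rceil$. This schedule has
\[
\frac16\,B\le T\le\frac{9\pi}4\,B,\qquad\text{where }B:=\frac{\log(1+\sqrt\kappa)\,\log(2/\epsilon)}{\sqrt m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x_1-x_*$ be an eigenvector with eigenvalue $m$. Running \eqref{hb} from rest for time $t$ multiplies this vector by $(1+\sqrt m\,t)e^{-\sqrt m\,t}\ge e^{-\sqrt m\,t}$. The goal therefore forces $e^{-\sqrt m\,T}\le\epsilon$.

(ii) Since $\log q=2\operatorname{artanh}(1/\sqrt\kappa)\ge2/\sqrt\kappa$, we have $2q^{-K}\le\epsilon$, and Theorem~\ref{thm:main} gives the goal. Since $\sqrt\kappa\ge1$ and $\log(2/\epsilon)\ge1$,
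\begin{equation}\label{Kbounds}
\frac{1}{2\sqrt m}\le\frac{\log(2/\epsilon)}{2\sqrt m}\le\frac K{\sqrt L}\le\frac{3\log(2/\epsilon)}{2\sqrt m}.
\end{equation}
Write $r_k=m\cos^2\phi_k+L\sin^2\phi_k$ with $\phi_k:=\frac{(2k-1)\pi}{4K}$. Then $\sqrt{r_k}$ lies between the maximum and the sum of $\sqrt m$ and $\sqrt L\sin\phi_k$. The bounds $\frac2\pi\phi\le\sin\phi\le\phi$ on $[0,\frac\pi2]$ give $\frac k{2K}\le\sin\phi_k\le\frac{\pi k}{2K}$. Hence
\[
\tfrac13\,g(k)\le\sqrt{r_k}\le\tfrac\pi2\,g(k),\qquad\text{where }g(t):=\sqrt m+\sqrt L\,t/K .
\]
By \eqref{Kbounds}, the slope of $g$ is at most $2\sqrt m$. So for $t\in[k-1,k]$ we have $g(t)\le g(k)\le3g(t)$, and thus
\[
\frac1{3g(t)}\le\frac{\pi}{2\sqrt{r_k}}\le\frac{3\pi}{2g(t)} .
\]
Integrate over $[k-1,k]$ and sum over $k$. The claim follows from $\int_0^K\frac{dt}{g(t)}=\frac K{\sqrt L}\log(1+\sqrt\kappa)$ and \eqref{Kbounds}.
\end{proof}

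\section{Frictionless Hamiltonian Descent beyond quadratic problems}

Unlike an estimate for \eqref{psi}, Lemma~\ref{lem:avg} remains useful when the flow has no closed form. Let $f$ now be any $m$-strongly convex function with $L$-Lipschitz gradient. We use the standard fact that the map $x\mapsto x-\gamma\nabla f(x)$ is $(1-\gamma m)$-Lipschitz for $0<\gamma\le2/(L+m)$. For $f\in C^2$ this holds because the Jacobian is symmetric with spectrum in $[1-\gamma L,1-\gamma m]$, and the general case follows by mollification.

\begin{theorem}\label{thm:general}
Let $x(\cdot)$ and $\tilde x(\cdot)$ solve \eqref{flow} with the same initial velocity. For $0<\eta\le\pi/\sqrt{2(L+m)}$,
\[
\|x(\eta)-\tilde x(\eta)\|_2\le\Big(1-\frac{4m\eta^2}{\pi^2}\Big)\|x(0)-\tilde x(0)\|_2 .
\]
\end{theorem}

\begin{proof}
Let $\delta(t):=\|x(t)-\tilde x(t)\|_2$ and $M:=\max_{[0,\eta]}\delta$. We may assume $M>0$. For $t\in(0,\eta]$, apply Lemma~\ref{lem:avg} on $[0,t]$ to both solutions, with $1/r=4t^2/\pi^2\le2/(L+m)$, and subtract. The initial velocities cancel, so the Lipschitz bound gives
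\[
\delta(t)\le\Big(1-\frac{4mt^2}{\pi^2}\Big)M<M .
\]
Hence $M=\delta(0)$, and taking $t=\eta$ proves the claim.
\end{proof}

For the constant solution $\tilde x\equiv x_*$ and the largest allowed $\eta$, the factor is $\frac{\kappa-1}{\kappa+1}$. Thus the case $K=1$ of Theorem~\ref{thm:main} holds for all smooth strongly convex functions. Theorem~\ref{thm:general} also implies the contraction bound on which \citet[Lemma~6 of the arXiv version]{CV22} base their analysis of ideal Hamiltonian Monte Carlo, namely $\delta(\eta)^2\le(1-m\eta^2/4)\,\delta(0)^2$ for $\eta\le1/(2\sqrt L)$. It improves their constant and widens the range of $\eta$ by a factor of at least $\pi$, while the order in $\kappa$ is unchanged.

\section{Conclusion}

A step of Frictionless-HD is an average of gradient steps. On a quadratic, energy is conserved in each eigendirection separately, so the step inherits the contraction factor of gradient descent in that direction. Wang's theorem then reduces to the classical analysis of Chebyshev step sizes. For general strongly convex functions the averaging identity still holds, but the separate conservation laws do not. There our argument covers only short integration times and gives no accelerated rate.

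\end{document}
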